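# On the Smallest Variance at a Given Bias in Lipschitz Regression with Uniform Random Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the explanatory variables are random, the variance of the kNN method remains positive even without noise. For a linear function of $n$ variables and a large sample of size $N$, Nedel'ko showed that it has order $N^{-2/n}k^{2/n-1}$. We find how far such a variance can be lowered by an arbitrary method.

We consider Lipschitz regression functions, inputs distributed uniformly on the cube, and Gaussian noise of any level $\sigma\ge0$. For every $b\in(0,1]$ we determine the smallest worst-case variance of a method with worst-case bias at most $b$, up to factors depending only on $n$. The result holds both at a point and on average over the cube.

Without noise, at the bias of kNN, the smallest worst-case variance has order $N^{-2/n}/k$. So the gain over kNN has order exactly $k^{2/n}$. When the bias and the noise are both below the spacing of the sample, the answer takes three different forms: for $n=1$, for $n=2$ and for $n\ge3$.

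**Keywords:** bias-variance decomposition, lower bounds, random design, noiseless regression, k-nearest neighbors algorithm

## 1. Introduction

The variance of a regression method has two sources: the noise in the target variable and the random location of the sample points. The textbook formula for the k nearest neighbors (kNN) method accounts only for the first. Random locations are known to change the usual picture of bias and variance [3; 13].

Nedel'ko [12] calculated the second contribution for kNN with a linear regression function and uniform inputs. As $k$ grows, it increases in dimension one, approaches a positive limit in dimension two, and vanishes in higher dimensions. This raises the question of how much of this variance is due to the kNN method, and how much no method can avoid.

The question makes sense only with a restriction on the bias, since a constant forecast has no variance. Lower bounds under such a restriction were obtained by Low [10] and by Derumigny and Schmidt-Hieber [4] for Gaussian white noise. For a Lipschitz function of one variable they say, in our notation, that bias at most $b$ forces a variance of order at least $\sigma^2/(Nb)$. These bounds vanish together with the noise, so they say nothing about the term found in [12].

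Lower bounds without noise are known for numerical integration. The best mean squared error of a randomized quadrature for Lipschitz functions has order $N^{-1-2/n}$ [1]. It is attained with nearest neighbor control variates [2; 9], and [2] also finds its dependence on the noise level. However, these results concern the total error in estimating a prescribed integral. They do not bound the variance of a method that is allowed a bias far larger than its standard deviation.

In this paper, we find the order of the smallest worst-case variance at a given bias for Lipschitz functions, uniform inputs and Gaussian noise of any level (Proposition 1). Let $\rho=N^{-1/n}$ be the spacing of the sample. If $n\ge3$ or $\max(b,\sigma)\ge\rho$, the randomness of the inputs acts as an additional noise of level $\rho$. In the remaining cases this rule fails. For example, for $n=1$ and $\sigma=0$ the variance grows only as $\log(1/b)$ when $b\to0$.

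The main part of the work is the lower bound, which covers nonlinear and randomized methods. It is proved in Section 4. Methods that attain it are constructed in Section 5.

## 2. Problem statement

Let $X=[0,1]^n$ and $N\ge3$. The training sample $S_N=((x^\omega,y^\omega),\ \omega=1,\dots,N)$ satisfies

$$y^\omega=f(x^\omega)+\sigma\delta^\omega .$$

Here the $x^\omega$ are uniform on $X$, the $\delta^\omega$ are standard normal, and all these variables are independent. The value $\sigma=0$ is allowed.

The regression function belongs to the class

$$\mathcal F=\{f:\ |f(x)-f(x')|\le|x-x'|\ \text{ for all }x,x'\in X\},$$

where $|\cdot|$ is the Euclidean norm. This class contains the model $f(x)=x_1$ of [12].

A method is any measurable rule that constructs a decision function $\hat f$ from the sample. It may use independent randomization and may depend on $N$, $\sigma$ and the permitted bias.

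We write $\mathsf E_f$ and $\mathsf D_f$ for the expectation and the variance over samples. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line. The notation $a\asymp a'$ means $ca\le a'\le Ca$. Throughout, $\rho=N^{-1/n}$.

## 3. Bias and variance

### 3.1. Variance at a given bias

At a point $x$, the mean squared error of the forecast is the sum of the noise $\sigma^2$, the bias component $(\mathsf E_f\hat f(x)-f(x))^2$ and the variance $\mathsf D_f\hat f(x)$. We bound the bias component by $b^2$ and minimize the variance over all methods:

$$W(b;x_0)=\inf\Big\{\sup_{f\in\mathcal F}\mathsf D_f\hat f(x_0):\ \sup_{f\in\mathcal F}\big(\mathsf E_f\hat f(x_0)-f(x_0)\big)^2\le b^2\Big\}.$$

Averaging both components over $X$ gives

$$\overline W(b)=\inf\Big\{\sup_{f\in\mathcal F}\int_X\mathsf D_f\hat f(x)\,dx:\ \sup_{f\in\mathcal F}\int_X\big(\mathsf E_f\hat f(x)-f(x)\big)^2dx\le b^2\Big\}.$$

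### 3.2. Decomposition for kNN

Let $\xi_i$ be the $i$-th neighbor of $x_0$. The largest absolute bias of kNN over $\mathcal F$ is attained at $f(x)=|x-x_0|$ and equals

$$b_k=\frac1k\sum_{i=1}^k\mathsf E|\xi_i-x_0|\asymp\rho k^{1/n}. \tag{3.1}$$

Indeed, $|\xi_i-x_0|^n$ is comparable to the volume of $\{x\in X:|x-x_0|\le|\xi_i-x_0|\}$. This volume is distributed as the $i$-th of $N$ uniform order statistics.

By Propositions 1 and 2 of [12], for $f(x)=x_1$, an inner point $x_0$, fixed $k$ and $N\to\infty$, the variance of kNN is

$$\frac{\sigma^2}{k}+(a_{n,k}+o(1))\rho^2,\qquad a_{n,k}=\frac{V_0^{-2/n}}{2n^2k^2}\sum_{m=0}^{k-1}\frac{k-m}{m!}\,\Gamma\Big(m+\frac2n\Big)\asymp k^{2/n-1}. \tag{3.2}$$

Here $V_0$ is the volume of the ball of diameter 1. We use (3.2) only for comparison.

## 4. The smallest variance for arbitrary methods

### 4.1. Main result

For $0<b\le1$ put $r=\max(b,\sigma)$ and

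$$\Phi(b)=\begin{cases}\dfrac{\sigma^2+\rho^2}{Nb^n}, & \text{if } n\ge3\ \text{ or }\ r\ge\rho,\\[3mm] \dfrac{\rho^2}{Nb^2\log(e\rho/r)}, & \text{if } n=2\ \text{ and }\ r<\rho,\\[3mm] \rho^2\Big(\log\dfrac{e\rho}{r}+\dfrac{\sigma}{b}\Big), & \text{if } n=1\ \text{ and }\ r<\rho.\end{cases}$$

**Proposition 1.** *In the model of Section 2, for all $N\ge3$, $\sigma\ge0$, $0<b\le1$ and $x_0\in X$,*

$$W(b;x_0)\asymp\overline W(b)\asymp\Phi(b).$$

In particular, no method is unbiased on $\mathcal F$ with uniformly bounded variance, even without noise.

We first reduce the two lower bounds to one. Identify the opposite faces of $X$, and let $d$ be the distance on the resulting torus induced by the maximum norm. Let $\mathcal F^\circ\subset\mathcal F$ be the class of functions that are 1-Lipschitz with respect to $d$.

**Proposition 2.** *Let $0<b\le1$. If $\int_X(\mathsf E_f\hat f-f)^2dx\le b^2$ for all $f\in\mathcal F^\circ$, then*

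$$\sup_{f\in\mathcal F^\circ}\int_X\mathsf D_f\hat f(x)\,dx\ge c\,\Phi(b).$$

The lower bound for $\overline W(b)$ follows at once. For $W(b;x_0)$, take any method for the point $x_0$. Define $\hat f(x)$ by applying it to the sample whose inputs are shifted by $x_0-x$ modulo 1. For $f\in\mathcal F^\circ$ this is a sample from $f(\cdot+x-x_0)\in\mathcal F^\circ$, whose value at $x_0$ is $f(x)$. So the bounds on the bias and the variance carry over from $x_0$ to every $x$, and Proposition 2 applies.

The rest of this section proves Proposition 2.

### 4.2. A random regression function

Let $h_j=2^{-j}$, $j\ge0$, and let $Z_j$ be the grid of step $h_j$ on the torus. It has $h_j^{-n}$ nodes. For $z\in Z_j$, the hat function $\varphi_{j,z}$ is continuous, is multilinear on each cell, equals 1 at $z$ and equals 0 at the other nodes. In particular, $\varphi_{0,0}\equiv1$. We use three elementary properties.

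- **(H1)** The hats of one level are nonnegative and sum to 1. At most $2^n$ of them are nonzero at any point, and $\varphi_{j,z}(x)=0$ if $d(x,z)\ge h_j$.
- **(H2)** The function $\sum_zc_z\varphi_{j,z}$ has Lipschitz constant at most $2n\max_z|c_z|/h_j$ with respect to $d$.
- **(H3)** Interpolation by the hats of level $j$ is exact on a cell for any function that is multilinear on that cell. This includes affine functions and hats of coarser levels.

Let $j_0$ be the least index with $h_{j_0}\le\rho/32$, so that $h_{j_0}>\rho/64$. Fix $j_1\ge j_0$; no constant will depend on it. Put

$$G=\sum_{j=j_0}^{j_1}s_j\sum_{z\in Z_j}\eta_{j,z}\varphi_{j,z},\qquad s_j=\frac{h_j}{26n}\Big(\frac{h_j}{h_{j_0}}\Big)^{1/4},$$

where the $\eta_{j,z}$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$.

By (H2), the Lipschitz constant of $G$ is at most $\frac1{13}(1-2^{-1/4})^{-1}<\frac12$. Also,

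$$s_j^{-2}\le Ch_j^{-2}(\rho/h_j)^{1/2}. \tag{4.1}$$

For a nonrandom function $u$, let $P_u$ be the distribution of the sample when we first draw $\eta$ and then sample with $f=u+G$.

Random perturbations at the scale $\rho$ go back to Bakhvalov [1]. We need the finer scales because the sample contains groups of close points.

The variance under $P_u$ includes the randomness of $f$, whereas our problem concerns a fixed $f$. The first lemma removes this difference. Its proof is the variance drop argument of [8; 11].

**Lemma 1.** *If a statistic $T$ has a finite second moment under $P_u$, then*

$$\mathsf D_{P_u}T\le2\,\mathsf E_\eta\mathsf D_{u+G}T .$$

*Proof.* Let $\mathbf x=(x^1,\dots,x^N)$. Call an index $(j,z)$ visible if $\varphi_{j,z}(x^\omega)\ne0$ for some $\omega$. Each index is visible with probability at most $N(2h_{j_0})^n\le\frac12$.

The function $t(\mathbf x,\eta)=\mathsf E[T\mid\mathbf x,\eta]$ depends only on the visible coordinates of $\eta$. For fixed $\mathbf x$, take its orthogonal Hoeffding expansion $t=\sum_St_S$ over sets $S$ of indices. Then $t_S=0$ unless all indices in $S$ are visible. So for $S\ne\varnothing$ the Cauchy–Schwarz inequality gives

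$$(\mathsf E_{\mathbf x}t_S)^2\le\tfrac12\,\mathsf E_{\mathbf x}t_S^2 .$$

The functions $\mathsf E_{\mathbf x}t_S$ form the Hoeffding expansion of $\mathsf E[T\mid\eta]$. Averaging over $\eta$ and summing over $S\neq\varnothing$, we get

$$\mathsf D_\eta\mathsf E[T\mid\eta]\le\tfrac12\,\mathsf E_{\mathbf x}\mathsf D_\eta t\le\tfrac12\,\mathsf D_{P_u}T .$$

It remains to use $\mathsf D_{P_u}T=\mathsf D_\eta\mathsf E[T\mid\eta]+\mathsf E_\eta\mathsf D_{u+G}T$. □

### 4.3. Information about one coefficient

For $0<\tau<\rho$ define

$$L(\tau)=N\int_0^\rho\frac{t^{n-1}\,dt}{\max(t,\tau)^2}\asymp\begin{cases}N/\tau,&n=1,\\ N\log(e\rho/\tau),&n=2,\\ \rho^{-2},&n\ge3.\end{cases} \tag{4.2}$$

This integral is the source of the three cases in Proposition 1. The function $L$ is nonincreasing, and

$$L(\tau)\ge\frac1{n\rho^2},\qquad L(\tau)\ge\frac{N\tau^{n-2}}n. \tag{4.3}$$

Put

$$I(h)=\begin{cases}Nh^n/(\sigma^2+\rho^2),&\max(h,\sigma)\ge\rho,\\ Nh^nL(\max(h,\sigma)),&\max(h,\sigma)<\rho.\end{cases}$$

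Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance.

**Lemma 2.** *For every $u$, every real $\alpha$, $0\le\ell\le j_1$ and $z\in Z_\ell$,*

$$H^2(P_u,P_{u+\alpha\varphi_{\ell,z}})\le C\alpha^2I(h_\ell).$$

*Proof.* Write $g=\varphi_{\ell,z}$ and $h=h_\ell$. Fix the inputs, and suppose that

$$g(x^\omega)=\sum_{j=j_0}^{j_1}\sum_{v\in Z_j}c_{j,v}\varphi_{j,v}(x^\omega)+\sigma e_\omega,\qquad\omega=1,\dots,N. \tag{4.4}$$

Call $\sum c_{j,v}^2/s_j^2+\sum e_\omega^2$ the cost of this representation, and let $K$ be the least possible cost.

Adding $\alpha g$ to $u$ changes the responses in the same way as shifting each $\eta_{j,v}$ by $\alpha c_{j,v}/s_j$ and each $\delta^\omega$ by $\alpha e_\omega$. For a shift of a density $p$ by $a$, the squared Hellinger distance is at most $a^2\int((\sqrt p)')^2$. This integral is $\pi^2/4$ for $\eta_{j,v}$ and $1/4$ for $\delta^\omega$.

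The quantity $H^2$ is subadditive over independent coordinates and does not increase under mappings. Averaging over the inputs, we obtain

$$H^2(P_u,P_{u+\alpha g})\le3\alpha^2\,\mathsf EK .$$

It remains to show that $\mathsf EK\le CI(h)$. Below, all coefficients in (4.4) that are not mentioned are zero.

If $\sigma\ge\rho$, take $e_\omega=g(x^\omega)/\sigma$. Then $\mathsf EK\le N(2h)^n/\sigma^2\le CI(h)$.

If $\sigma<\rho$ and $\ell\le j_0$, take $c_{j_0,v}=g(v)$, which is allowed by (H3). By (4.1) and (4.3),

$$K\le(2h/h_{j_0})^ns_{j_0}^{-2}\le CNh^n/\rho^2\le CI(h).$$

From now on, let $\sigma<\rho$ and $\ell>j_0$. Let $\xi_1,\xi_2,\xi_3$ be the three sample points nearest to $z$ in the distance $d$, and let $R_1\le R_2\le R_3$ be their distances from $z$. Put $\bar R_i=\min(\max(R_i,h),\rho)$. We claim that

$$K\le C\,\mathbf 1\{R_1<h\}\,\bar R_2^{-2}\,(\rho/\bar R_3)^{1/2}. \tag{4.5}$$

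If $R_1\ge h$, then $g$ vanishes on the sample and $K=0$. So let $R_1<h$, and consider three cases.

*Case 1: $R_3<8h$.* Take $c_{\ell,z}=1$. Since $\bar R_2,\bar R_3\in[h,8h]$, the claim follows from (4.1).

In the other two cases $R_3\ge8h$. Let $j\ge j_0$ be the least index with $h_j\le R_3/8$. Then $j\le\ell$, $h_j\ge h$ and $h_j\ge\bar R_3/64$. Hence

$$s_j^{-2}\le Ch_j^{-2}(\rho/\bar R_3)^{1/2}. \tag{4.6}$$

*Case 2: $R_3\ge8h$ and $R_2\ge3h_j$.* Take $c_{j,v}=g(\xi_1)$ for those $v$ with $\varphi_{j,v}(\xi_1)>0$. By (H1), equality (4.4) holds at $\xi_1$. These hats and $g$ vanish at distance $3h_j$ or more from $z$, so (4.4) also holds at all other sample points. The cost is at most $2^ns_j^{-2}$. Since $h_j\ge\bar R_2/64$, inequality (4.6) gives (4.5).

*Case 3: $R_3\ge8h$ and $R_2<3h_j$.* Here $\bar R_2=\max(R_2,h)\le3h_j$. We have

$$|g(\xi_1)-g(\xi_2)|\le C\,d(\xi_1,\xi_2)/\bar R_2 .$$

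For $R_2\le2h$ this follows from (H2). For $R_2>2h$ it follows from $d(\xi_1,\xi_2)\ge R_2/2$ and $0\le g\le1$.

The ball of radius $5h_j<1/4$ around $z$ is an ordinary cube. On it there is therefore an affine function $\Lambda$ that agrees with $g$ at $\xi_1$ and $\xi_2$ and has gradient of length at most $C/\bar R_2$.

Take $c_{j,v}=\Lambda(v)$ for those $v$ whose hats are nonzero at $\xi_1$ or $\xi_2$. By (H3), equality (4.4) holds at both points. These hats and $g$ vanish at distance $5h_j$ or more from $z$, while $R_3\ge8h_j$. So (4.4) holds on the whole sample.

At most $2^{n+1}$ coefficients are nonzero. Each is at most $1+Ch_j/\bar R_2\le Ch_j/\bar R_2$ in absolute value. Now (4.6) gives (4.5), and the claim is proved.

We turn to the expectation. Put $\tau=\max(h,\sigma)$. Let $B$ be the event $\{R_2<\sigma\}$ if $\sigma>h$, and the empty event otherwise. Outside $B$ we have $\bar R_2=\min(\max(R_2,\tau),\rho)$, so

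$$K\le C\,a_1(R_1)\,\big(\rho^{-2}+a_2(R_2)\big)\,\big(1+a_3(R_3)\big),$$

where

$$a_1(t)=\mathbf 1\{t<h\},\qquad a_2(t)=\frac{\mathbf 1\{t<\rho\}}{\max(t,\tau)^2},\qquad a_3(t)=\mathbf 1\{t<\rho\}\sqrt{\rho/t}.$$

For $S\subset\{1,2,3\}$, bound $\prod_{i\in S}a_i(R_i)$ by the sum of such products over all ordered choices of distinct sample points. Independence then gives

$$\mathsf E\prod_{i\in S}a_i(R_i)\le\prod_{i\in S}N\,\mathsf Ea_i(d(x^1,z)).$$

The density of $d(x^1,z)$ is at most $n2^nt^{n-1}$. So the factors for $i=1,2,3$ are at most $CNh^n$, $CL(\tau)$ and $CN\rho^n=C$, respectively. With (4.3), this gives $\mathsf EK\mathbf 1_{B^c}\le CNh^nL(\tau)$.

On $B$ we have $\tau=\sigma$, and we take $e_\omega=g(x^\omega)/\sigma$. At least two sample points lie within $\sigma$ of $z$. Hence $\sigma^2K$ is at most the number of ordered pairs $\omega\ne\omega'$ with $d(x^\omega,z)<h$ and $d(x^{\omega'},z)<\sigma$. By (4.3),

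$$\mathsf EK\mathbf 1_B\le\sigma^{-2}N^2(2h)^n(2\sigma)^n\le CNh^nL(\tau).$$

Thus $\mathsf EK\le CI(h)$ in all cases. □

### 4.4. Proof of the lower bound

We need a standard change of expectation inequality; compare [4, Lemma 2.1]. If $H^2=H^2(P,P')\le1/4$, then

$$(\mathsf E_PT-\mathsf E_{P'}T)^2\le4H^2\,(\mathsf D_PT+\mathsf D_{P'}T). \tag{4.7}$$

To see this, let $\Delta$ be the difference of the means. The Cauchy–Schwarz inequality for $\int(T-\mathsf E_PT)(dP-dP')$ gives $\Delta^2\le2H^2(\mathsf D_PT+\mathsf D_{P'}T+\Delta^2)$. As in [4], we apply (4.7) along a path with small steps.

*Proof of Proposition 2.* We may assume that the supremum of the averaged variance is finite. Then all second moments below are finite.

Put $A=9\cdot2^{n+1}b$. Let $m$ be the largest index with $h_m\ge8nA$, and let $m=0$ if there is none. In both cases $b\le h_m\le Cb$. Take $j_1=\max(m,j_0)$ and

$$u_\theta=\sum_{\ell=0}^m\sum_{z\in Z_\ell}\theta_{\ell,z}\varphi_{\ell,z},\qquad 0\le\theta_{\ell,z}\le A.$$

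The term with $\ell=0$ is constant. By (H2), the other terms together have Lipschitz constant at most $\sum_{\ell=1}^m2nA/h_\ell\le1/2$. Hence $f=u_\theta+G\in\mathcal F^\circ$.

Let the $\theta_{\ell,z}$ be independent and uniform on the points $\alpha_i=iA/\nu$, $i=0,\dots,\nu$. Choose $\nu$ so large that the bound of Lemma 2 with $\alpha=A/\nu$ is at most $1/4$ for all $\ell\le m$.

We test $\hat f$ against Haar functions. Put $\chi_{0,0}=1$. For $\ell\ge1$, split the cell $z+[0,h_\ell)^n$ into two halves by the first coordinate. Let $\chi_{\ell,z}$ equal $h_\ell^{-n/2}$ on the half containing $z$, equal $-h_\ell^{-n/2}$ on the other half, and vanish elsewhere. These functions are orthonormal in $L^2(X)$, and direct integration gives

$$\gamma_\ell:=\langle\varphi_{\ell,z},\chi_{\ell,z}\rangle\ge2^{-n-1}h_\ell^{n/2},$$

with equality for $\ell\ge1$. Put $T_{\ell,z}=\langle\hat f,\chi_{\ell,z}\rangle$.

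Fix $(\ell,z)$ and all coordinates of $\theta$ other than $\theta_{\ell,z}$. Let $\mu_i$ and $v_i$ be the mean and the variance of $T_{\ell,z}$ under $P_{u_\theta}$ when $\theta_{\ell,z}=\alpha_i$. Then

$$\mu_i=\text{const}+\gamma_\ell\alpha_i+\beta_i,\qquad\beta_i=\mathsf E_\eta\langle\mathsf E_f\hat f-f,\chi_{\ell,z}\rangle .$$

Let $\bar v$ be the average of the $v_i$. By (4.7) and Lemma 2, for any $i,i'$,

$$(\mu_i-\mu_{i'})^2\le\nu\sum_{p=0}^{\nu-1}(\mu_{p+1}-\mu_p)^2\le CA^2I(h_\ell)\,\bar v .$$

Consequently,

$$\gamma_\ell^2(\alpha_i-\alpha_{i'})^2\le CA^2I(h_\ell)\,\bar v+3\beta_i^2+3\beta_{i'}^2 .$$

Average this over independent uniform $i$ and $i'$. The mean of $(\alpha_i-\alpha_{i'})^2$ is at least $A^2/6$. Then average over the other coordinates of $\theta$, and sum over the $h_\ell^{-n}$ nodes $z$. By the Jensen and Bessel inequalities, the terms with $\beta$ contribute at most $6b^2$. So

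$$\frac{81}6b^2=\frac{4^{-n-1}A^2}6\le CA^2I(h_\ell)V_\ell+6b^2,\qquad V_\ell:=\sum_{z\in Z_\ell}\mathsf E_\theta\mathsf D_{P_{u_\theta}}T_{\ell,z}.$$

It follows that $V_\ell\ge c/I(h_\ell)$. Bessel's inequality and Lemma 1 now give

$$\sup_{f\in\mathcal F^\circ}\int_X\mathsf D_f\hat f(x)\,dx\ \ge\ \mathsf E_{\theta,\eta}\sum_{\ell,z}\mathsf D_fT_{\ell,z}\ \ge\ \frac12\sum_{\ell=0}^mV_\ell\ \ge\ c\sum_{\ell=0}^m\frac1{I(h_\ell)}. \tag{4.8}$$

It remains to compare the last sum with $\Phi(b)$. Since $b\le h_m\le Cb$, the monotonicity of $L$ and (4.3) give $I(h_m)\le CI(b)$. By (4.2), we have $1/I(b)\asymp\Phi(b)$ unless $n=1$ and $r<\rho$. So, apart from that case, the term $\ell=m$ suffices.

Let $n=1$ and $r<\rho$. The term $\ell=m$ is at least $c\rho^2r/b\ge c\rho^2(1+\sigma/b)$. In addition, every level with $\max(h_m,\sigma)\le h_\ell<\rho$ has $1/I(h_\ell)\asymp\rho^2$. There are at least $\log_2(\rho/r)-C$ such levels. A convex combination of these two lower bounds for the sum in (4.8) is at least $c\,\Phi(b)$. □

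## 5. Methods that attain the bound

We construct a method with bias at most $b$ and variance at most $C\Phi(b)$ at an arbitrary point $x_0$. Applying it at every point also proves the upper bound for $\overline W(b)$.

By reflection, we may assume that all coordinates of $x_0$ are at most $1/2$. For $0<t\le1$, let $q_t$ be the uniform probability density on the cube

$$Q(t)=x_0+\frac{t}{2\sqrt n}\Big(\frac12,1\Big]^n\subset X .$$

This cube lies within distance $t/2$ of $x_0$, and $\int q_t^2=Ct^{-n}$. The cubes $Q(t)$ and $Q(t')$ are disjoint if $t'\le t/2$.

Since $|\int q_bf-f(x_0)|\le b/2$, it suffices to estimate $\int q_bf$ without bias.

### 5.1. Two basic statistics

Take two disjoint subsamples $(x^i,y^i)$ and $(\tilde x^i,\tilde y^i)$, each of size $N'=\lfloor N/2\rfloor$. Let $\tilde f$ be the 1NN rule constructed from the second.

The distance from any $x\in X$ to that subsample exceeds $t$ with probability at most $\exp(-cNt^n)$. Therefore $\mathsf E(\tilde f(x)-f(x))^2\le\sigma^2+C\rho^2$.

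The first statistic is the control variate quadrature of [2; 9], with a weight $q$:

$$M(q)=\int q\tilde f+\frac1{N'}\sum_{i=1}^{N'}q(x^i)\big(y^i-\tilde f(x^i)\big).$$

Given the second subsample, its mean is $\int qf$ and its summands are independent. Hence

$$\mathsf EM(q)=\int qf,\qquad\mathsf DM(q)\le C\,\frac{\sigma^2+\rho^2}N\int q^2. \tag{5.1}$$

The statistic $M(q_b)$ proves the upper bound in Proposition 1 when $n\ge3$ or $r\ge\rho$.

In the remaining cases we also use differences of responses at close points, as is done in estimating the noise variance [14]. For a bounded kernel $w\ge0$ put

$$U(w)=\frac1{N'^2}\sum_{i,i'=1}^{N'}w(x^i,\tilde x^{i'})\,(y^i-\tilde y^{i'}).$$

Then

$$\mathsf EU(w)=\iint w(x,x')\big(f(x)-f(x')\big)\,dx\,dx'.$$

Let $\Psi$ be one summand of $U(w)$. Two summands are independent unless they share an observation. So

$$\mathsf DU(w)\le\frac{\mathsf E\Psi^2}{N'^2}+\frac{\mathsf E\big(\mathsf E[\Psi\mid x^i,y^i]\big)^2+\mathsf E\big(\mathsf E[\Psi\mid\tilde x^{i'},\tilde y^{i'}]\big)^2}{N'}.$$

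Write $w^*(x,x')=w(x,x')(|x-x'|+\sigma)$. For $f\in\mathcal F$ we obtain

$$\mathsf DU(w)\le C\Big(\frac{E_0}{N^2}+\frac{E_1+E_2}N\Big), \tag{5.2}$$

where

$$E_0=\iint(w^*)^2dx\,dx',\qquad E_1=\int\Big(\int w^*dx'\Big)^2dx,\qquad E_2=\int\Big(\int w^*dx\Big)^2dx'.$$

In the next two subsections $r<\rho$. Put $J=1+\lfloor\log_2(\rho/r)\rfloor$ and $t_j=2^{-j}\rho$ for $0\le j<J$. Then $J\asymp\log(e\rho/r)$ and $r\le t_{J-1}<2r$.

### 5.2. Single dimension

Here $\rho=1/N$. We pass from the scale $\rho$ to the scale $b$ by a telescoping sum, as in multilevel Monte Carlo [7]. Put

$$w(x,x')=\sum_{j=1}^{J-1}q_{t_j}(x)\,q_{t_{j-1}}(x'),\qquad w'(x,x')=q_b(x)\,q_{t_{J-1}}(x'),$$

$$\hat f(x_0)=M(q_\rho)+U(w)+U(w').$$

The expectations add up to $\int q_bf$. By (5.1), $\mathsf DM(q_\rho)\le C\rho^2$.

The terms of $w$ have disjoint supports in each variable. On the support of the $j$-th term, $|x-x'|+\sigma\le3t_j$. So $E_0\le CJ$ and $E_1+E_2\le C\sum_jt_j\le C\rho$. By (5.2), $\mathsf DU(w)\le C\rho^2J$.

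On the support of $w'$ we have $|x-x'|+\sigma\le3r$. So $E_0\le Cr/b$, $E_1\le Cr^2/b$ and $E_2\le Cr$. Since $b\le r<\rho$, this gives $\mathsf DU(w')\le C\rho^2r/b$.

The variance of a sum of three terms is at most three times the sum of their variances. Since $r/b\le1+\sigma/b$,

$$\mathsf D\hat f(x_0)\le C\rho^2(J+\sigma/b)\le C\Phi(b).$$

### 5.3. Two dimensions

Here $\rho^2=1/N$. Comparisons of $Q(b)$ with the different cubes $Q(t_j)$ contribute equally to $E_0$, so we average them. Put

$$\bar q=\frac1J\sum_{j=0}^{J-1}q_{t_j},\qquad w(x,x')=q_b(x)\,\bar q(x'),\qquad\hat f(x_0)=M(\bar q)+U(w).$$

The expectation is again $\int q_bf$. Since $\int\bar q^2\le C/(Jr)^2$, formula (5.1) gives

$$\mathsf DM(\bar q)\le\frac{C\rho^2}{Nb^2J^2}.$$

On $Q(b)\times Q(t_j)$ we have $|x-x'|+\sigma\le2t_j$. Therefore

$$E_0\le\frac C{b^2J},\qquad E_1\le\frac{C\rho^2}{b^2J^2},\qquad E_2\le\frac CJ .$$

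Using (5.2) and $Nb^2\le1$, we get

$$\mathsf D\hat f(x_0)\le\frac{C\rho^2}{Nb^2J}\le C\Phi(b).$$

This completes the proof of Proposition 1. □

### 5.4. Comparison with kNN

By (3.1) and Proposition 1, whenever $b_k\le1$,

$$W(b_k;x_0)\asymp\frac{\sigma^2}k+\frac{\rho^2}k .$$

Compare this with (3.2). The noise term of kNN has the optimal order. The second term, of order $\rho^2k^{2/n-1}$, can be reduced by a factor of order $k^{2/n}$ without increasing the worst-case bias. For $\sigma=0$, no method achieves a reduction of larger order uniformly over $\mathcal F$.

The lower bound already holds near the linear model of [12]. Consider the functions $x_1+g(x)$, where $g$ has Lipschitz constant at most $\varepsilon$. Subtracting $x_1$ and dividing by $\varepsilon$ reduces this class to $\mathcal F$. So for $\sigma=0$ and $\varepsilon\rho\le b\le\varepsilon$, the smallest worst-case variance has order $\varepsilon^{n+2}\rho^2/(Nb^n)$.

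Some neighborhood is necessary. If one of our methods is applied to the residuals $y-x_1$, then for $\sigma=0$ it has zero variance at the single function $f(x)=x_1$.

The methods above use the distribution of the inputs, which kNN does not. For $b\ge C\rho$ this can be avoided by smoothing the 1NN rule, as in the Gasser–Müller estimator [6].

**Proposition 3.** *Let the inputs have a density with values in $[1/\lambda,\lambda]$ on $X$, and let $\tilde f$ be the 1NN rule for the whole sample. For $0<b\le1$ and $f\in\mathcal F$, the statistic $T=\int q_b\tilde f$ satisfies*

$$|\mathsf E_fT-f(x_0)|\le\frac b2+C\rho,\qquad\mathsf D_fT\le C\,\frac{\sigma^2+\rho^2}{Nb^n},$$

*where $C$ depends only on $n$ and $\lambda$.*

*Proof.* The bound on the bias follows from the tail bound for the nearest neighbor distance in Section 5.1, which holds with a constant depending on $\lambda$.

Let $\tilde f'$ and $T'$ be computed without the first observation. The Efron–Stein inequality [5] gives $\mathsf DT\le N\,\mathsf E(T-T')^2$.

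Let $R(x)$ be the distance from $x$ to the other $N-1$ inputs. Given $x^1=v$, the two rules can differ at $x$ only if $R(x)\ge|x-v|$. The two neighbors are then at most $2R(x)$ apart. So

$$\mathsf E\big[(\tilde f(x)-\tilde f'(x))^2\mid x^1=v\big]\le\mathsf E\big[(4R(x)^2+2\sigma^2)\mathbf 1\{R(x)\ge|x-v|\}\big]\le C(\sigma^2+\rho^2)\,\kappa(x-v)^2,$$

where $\kappa(x)=\exp(-cN|x|^n)$ and $\int_{\mathbb R^n}\kappa\le C/N$. The Minkowski and Young inequalities now give

$$\mathsf E(T-T')^2\le C(\sigma^2+\rho^2)\,\|q_b*\kappa\|_2^2\le C(\sigma^2+\rho^2)\,N^{-2}b^{-n}.\qquad\square$$

## 6. Discussion

The variance that random inputs add to kNN is only partly unavoidable. On the Lipschitz class, every method with the same worst-case bias has worst-case variance of order at least $\rho^2/k$. The extra factor $k^{2/n}$ belongs to the kNN method. It is this factor that produces the growth for $n=1$ and the positive limit for $n=2$ found in [12].

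Dimensions one and two are exceptional for the best methods as well, but only when both the bias and the noise are below the spacing of the sample. Without noise, the variance grows as $\log(1/b)$ for $n=1$, as $b^{-2}/\log(1/b)$ for $n=2$, and as $b^{-n}$ for $n\ge3$. For $n=1$ and $b<\sigma<\rho$, the noise enters through the term $\sigma/(N^2b)$. This term is linear in $\sigma$ and exceeds the white noise bound $\sigma^2/(Nb)$ by the factor $\rho/\sigma$.

We have determined orders of magnitude only. Normality of the noise was used only in the lower bound, and the methods for very small bias rely on the known distribution of the inputs.

Exact constants and smoother classes of functions remain to be studied. For smoother classes, groups of three or more close points can be expected to affect the answer.
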